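\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cI}{\mathcal I}
\newcommand{\Id}{\mathrm I}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{Symmetry-Aware Learning at the Information Limit:\\
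Exact Learning Curves for Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exact Bayes-optimal learning curve of a one-hidden-layer group-convolutional network with global average pooling. The inputs are Gaussian in $\R^d$, the filters are random, the labels carry Gaussian noise, and the link is any square-integrable function, including ReLU. Our main case is bounded stride, where the numbers of hidden units and of samples are both proportional to $d$. There we prove a finite-dimensional formula for the mutual information and the optimal test error. It covers any fixed number of filters, translation groups, and the usual discrete groups with rotations and reflections. The group enters only through the dimension and type of its typical irreducible representation. Learning proceeds in two stages. Below a sharp threshold, only the linear part of the teacher and the power spectrum of its filters contribute to prediction, and no estimator correlates with any teacher direction. At the threshold the test error jumps down and weak recovery of directions becomes possible. For groups of order $r=d^\delta$, $0<\delta<1$, we obtain a closed formula and show that knowing the symmetry divides the sample size needed for a given accuracy by $(1+o(1))r$. The proof reduces a number of order parameters proportional to $d$ to a single one, using a side channel chosen from the data.
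\end{abstract}

{\small\tableofcontents}

\section{Introduction}

A convolutional network applies each filter at many positions. It can therefore have as many hidden units as input coordinates while having only linearly many parameters. \citet{waber} recently isolated this effect in a teacher whose $r$ directions are the shifts of one random vector in $\R^d$. They take $r=d^\delta$ with $\delta<1/2$ and polynomial links of information exponent $p\ge3$. Online SGD then finds a teacher direction after about $d^{p-1}$ samples if it uses the symmetry, and after $r$ times as many if it does not. They leave open the prediction error, general links with a quadratic component, and larger groups. Their bounds also concern one algorithm, so they do not say what the data permit. We ask:
\begin{quote}
\emph{What is the smallest test error that $n$ samples allow for a symmetric teacher, and which parts of the teacher are learned first?}
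\end{quote}

\paragraph{Exact learning curves}
Such questions have exact answers for single-index models \citep{glm} and for networks of fixed width \citep{aubin}. Networks whose width is proportional to $d$ are much harder. For fully connected ones, a formula has been proved for the quadratic link \citep{maillard,xu}, and general links have been treated by the replica method and matrix integrals \citep{mlp}. We show that weight sharing makes extensive width exactly solvable for every link.

\paragraph{A convolutional model of extensive width}
The simplest case of our model is circular convolution at stride one:
\[
f(x)=\frac1{\sqrt d}\sum_{g\in\mathbb Z_d}\sigma(\ip{gw,x}),\qquad y=f(x)+\tau\xi .
\]
Let $\sigma_j$ be the Hermite coefficients of $\sigma$ and let $\phi(q)=\sum_{j\ge3}\sigma_j^2q^j$. Let $\Xi$ be a standard complex Gaussian, which stands for one Fourier coefficient of $w$. With independent standard Gaussians $Z\in\R^2$ and $Z'\in\R$, put
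\[
\psi(u,\lambda)=\tfrac12 I\bigl(\Xi;\ \sqrt{2u}\,\Xi+Z,\ \sqrt{2\lambda}\,|\Xi|^2+Z'\bigr).
\]
We prove that the information per parameter in $\alpha d$ samples converges to
\[
\min_{t>0}\ \min_{0\le q<1}\ \sup_{u\ge0}\Bigl\{\psi(u,\sigma_2^2t)-\frac{u(1-q)}2+\frac t2\bigl(\tau^2+\phi(1)-\phi(q)\bigr)-\frac\alpha2\log\frac{\mathrm e\,t\tau^2}{\alpha}\Bigr\},
\]
and that the optimal test error converges to $\alpha/t_*-\tau^2$, where $t_*$ is the minimizer. Theorem~\ref{thm:main} gives the formula for any bounded stride, several filters and noncommutative groups. Theorem~\ref{thm:threshold} shows that it contains a discontinuous transition. The quadratic part of $f$ depends only on the Fourier magnitudes of $w$ and is learned gradually. The phases are needed to locate a teacher direction, and they are unavailable until the transition.

\paragraph{An exact exchange rate}
For $r=d^\delta$ with any $0<\delta<1$, the formula becomes explicit and independent of the group. The best learner that ignores the symmetry follows the same curve with the sample size multiplied by $r$ (Corollary~\ref{cor:rate}). At the information limit, the factor $r$ of \citet{waber} is thus exact, including its constant.

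\paragraph{Proof mechanism}
Two candidate filters have $r$ overlaps, one for each group element. At bounded stride this is as large as the number of parameters, up to a constant. The posterior could, for instance, know the phases only on a subgroup of frequencies, and that subgroup could depend on the sample. We do not show that these overlaps concentrate. We instead choose a Gaussian side channel \emph{as a function of the data}. Only $e^{o(d)}$ choices are possible, so the dependence costs nothing to leading order. Two rearrangement inequalities then show that a channel treating all frequencies alike is extremal. Subsection~\ref{sec:overview} gives more detail.

\section{Setting}

\subsection{Teacher model}
Let $\cG$ be a finite group of order $r$ and let $d=r\Delta$. Identify $\R^d$ with the functions on $\cG\times\{1,\dots,\Delta\}$, on which $\cG$ acts by left translation. For a cyclic group this is the shift by $\Delta$ coordinates, so we call $\Delta$ the \emph{stride}. It can also be read as the number of input channels.

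Draw $K$ independent filters $w_1,\dots,w_K$ uniformly from $\mathbb S^{d-1}$. The teacher has $m=rK$ hidden units and $N=Kd$ parameters:
\[
f(x)=\frac1{\sqrt m}\sum_{l=1}^K\sum_{g\in\cG}\sigma(\ip{gw_l,x}).
\]
The teacher of \citet{waber} is the cyclic case with $K=1$. The data are $\cD_n=(x_i,y_i)_{i\le n}$, where $x_i\sim\mathcal N(0,\Id_d)$, $y_i=f(x_i)+\tau\xi_i$ and $\xi_i\sim\mathcal N(0,1)$. The filters, inputs and noises are independent.

\begin{assumption}[Link and noise]\label{as:link}
The noise level $\tau>0$ and the link $\sigma\in L^2(\mathcal N(0,1))$ are fixed and known. Write $\sigma=\sum_j\sigma_jh_j$ in the orthonormal Hermite basis. The coefficient $\sigma_0$ adds a known constant to $f$, so we take $\sigma_0=0$.
\end{assumption}

\subsection{Learners}
Functions of $x$ carry the norm of $L^2(\mathcal N(0,\Id_d))$. The \emph{Bayes risk} and the \emph{mutual information} are
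\[
R_n=\E\|f-\E[f\mid\cD_n]\|^2,\qquad I_n=I(w_1,\dots,w_K;\cD_n).
\]
The risk $R_n$ is the least excess test error of any learner, including those that use weight sharing or augmentation.

\begin{definition}[Symmetry-agnostic learner]
A learner $\hat f$ is \emph{agnostic} if, for every orthogonal $O$, the predictions $\hat f(Ox;(Ox_i,y_i)_i)$ and $\hat f(x;(x_i,y_i)_i)$ have the same law. Let $R_n^{\rm ag}$ be the least value of $\E\|f-\hat f\|^2$ over agnostic learners.
\end{definition}
SGD on a fully connected network with rotation-invariant initialization is agnostic. We measure directional recovery by a unit vector $v$ through $M(v)=\max_{g,l}|\ip{v,gw_l}|$.

\section{Main results}

Assumption~\ref{as:link} is in force throughout. We let $d\to\infty$ with $n=\lfloor\alpha N\rfloor$ and $\alpha>0$ fixed. An irreducible complex representation has \emph{type $\R$} if it can be realized by real matrices, and \emph{type $\mathbb C$} if it is not isomorphic to its conjugate.

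\begin{assumption}[High-dimensional regime]
One of the following holds.
\begin{itemize}
\item[(B)] \textbf{Bounded stride.} $K$ and $\Delta$ are fixed. For some fixed $k\ge1$, $\mathbb F\in\{\R,\mathbb C\}$ and $c>0$, call an irreducible representation $\rho$ \emph{typical} if it has dimension $k$ and type $\mathbb F$. The others satisfy $\sum(\dim\rho)^2\le r^{1-c}$.
\item[(S)] \textbf{Sublinear width.} $m=d^{\delta+o(1)}$ with $0<\delta<1$. The group and $K$ are otherwise arbitrary.
\end{itemize}
\end{assumption}

In (B), the translation groups $\mathbb Z_L$ and $\mathbb Z_L^2$ have $(k,\mathbb F)=(1,\mathbb C)$, and dihedral groups have $(2,\R)$. The periodic versions of the groups $p4$ and $p4m$ used by \citet{cohen} have $(4,\R)$ and $(8,\R)$. Set
\[
(j_0,\gamma)=\begin{cases}(3,\sigma_2^2)&\text{in (B)},\\(2,0)&\text{in (S)},\end{cases}
\qquad\phi(q)=\sum_{j\ge j_0}\sigma_j^2q^j .
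\]

\subsection{Bounded stride}

To \emph{observe} a vector $X$ of a real Hilbert space means to see $X+Z$, with $Z$ an independent standard Gaussian vector (an isonormal process in infinite dimension). Matrix spaces carry the inner product $\operatorname{Re}\tr(A^*B)$.

\begin{definition}[Fourier block channel]
Let $\beta=\dim_\R\mathbb F$. Let $\Xi\in\mathbb F^{k\Delta\times kK}$ have independent centered Gaussian entries of variance $1/(k\Delta)$, circularly symmetric if $\mathbb F=\mathbb C$. For $u,\lambda\ge0$ and $0\le q<1$, define
\begin{align*}
\psi(u,\lambda)&=\frac1{\beta k^2\Delta K}\,I\bigl(\Xi;\ \sqrt{\beta k\Delta u}\;\Xi+Z,\ \sqrt{\beta k\Delta\lambda}\;\Xi\Xi^*+Z'\bigr),\\
\Psi(q,\lambda)&=\sup_{u\ge0}\bigl\{\psi(u,\lambda)-\tfrac u2(1-q)\bigr\}.
\end{align*}
\end{definition}
These functions do not depend on $d$. At $\lambda=0$ they equal $\frac12\log(1+u)$ and $-\frac12(q+\log(1-q))$, which we take as their definition in (S). Put
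\[
F(q,t)=\Psi(q,\gamma t)+\frac t2\bigl(\phi(1)-\phi(q)\bigr),\qquad
\ell_\alpha(t)=\frac12\Bigl(t\tau^2-\alpha-\alpha\log\frac{t\tau^2}\alpha\Bigr).
\]

\begin{theorem}[Learning curve at bounded stride]\label{thm:main}
In regime \textup{(B)}, for every $\alpha>0$,
\begin{equation}\label{eq:main}
\frac{I_n}N\longrightarrow\cI(\alpha):=\min_{t>0}\ \min_{0\le q<1}\bigl\{\ell_\alpha(t)+F(q,t)\bigr\}.
\end{equation}
For all but countably many $\alpha$, the minimizing value $t_*$ is unique and
\[
R_n\longrightarrow R_*(\alpha):=\alpha/t_*-\tau^2 .
\]
\end{theorem}

The next result describes what is learned. Let $f_{\ge3}$ be the part of $f$ of Hermite degree at least three.

\begin{theorem}[Threshold for directional recovery]\label{thm:threshold}
Suppose that \textup{(B)} holds and that $\sigma$ is not a polynomial of degree at most two. There are $\alpha_c\in(0,\infty)$ and $c_0>0$ with the following properties.
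\begin{enumerate}
\item[\textup{(a)}] For $\alpha<\alpha_c$, every minimizer of \eqref{eq:main} has $q=0$. Every unit-vector estimator $v$ satisfies $M(v)\to0$ in probability, and $\E\|\E[f_{\ge3}\mid\cD_n]\|^2\to0$.
\item[\textup{(b)}] For $\alpha>\alpha_c$, every minimizer has $q>0$. The first filter $v$ of a posterior sample satisfies $\liminf\E M(v)^2\ge c_0$.
\item[\textup{(c)}] The risk jumps: $R_*(\alpha_c-)>R_*(\alpha_c+)$.
\end{enumerate}
\end{theorem}

Below $\alpha_c$, stationarity in \eqref{eq:main} reads $R_*=\phi(1)+2\sigma_2^2\,\partial_\lambda\psi(0,\sigma_2^2t_*)$. The learner estimates the power spectrum $\Xi\Xi^*$, and the higher-order part of the teacher acts as label noise of variance $\phi(1)$.

\subsection{Sublinear width}

\begin{theorem}[Learning curve at sublinear width]\label{thm:sub}
In regime \textup{(S)}, for every $\alpha>0$,
\begin{equation}\label{eq:sub}
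\frac{I_n}N\longrightarrow\frac12\min_{0\le q<1}\Bigl\{\alpha\log\Bigl(1+\frac{\phi(1)-\phi(q)}{\tau^2}\Bigr)-q-\log(1-q)\Bigr\}.
\end{equation}
For all but countably many $\alpha$, $R_n\to R_*(\alpha):=\phi(1)-\phi(q_*)$, where $q_*$ is any minimizer.
\end{theorem}

\begin{corollary}[Exact value of the symmetry]\label{cor:rate}
Let $K=1$ and $r=d^{\delta+o(1)}$ with $0<\delta<1$. For all but countably many $\alpha$, both $R_{\lfloor\alpha d\rfloor}$ and $R^{\rm ag}_{\lfloor\alpha rd\rfloor}$ converge to $R_*(\alpha)$. For every $0<\varrho<\phi(1)$,
\[
\frac{\min\{n:R_n^{\rm ag}\le\varrho\}}{\min\{n:R_n\le\varrho\}}=(1+o(1))\,r .
\]
\end{corollary}

\begin{remark}[Links without a quadratic part]
If $\sigma_2=0$, then \eqref{eq:sub} holds in both regimes. Since $\phi(q)\le\phi(1)q^3$ and $1+q+q^2>e^q$ on $(0,1]$, its only minimizer for $\alpha\le1$ is $q=0$. If $\alpha>1$ and $0<\phi'(1)<\infty$, its minimizers tend to $1$ as $\tau\to0$. For the links with $p\ge3$ of \citet{waber}, the low-noise curve is therefore all-or-nothing at $n=d$.
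\end{remark}

\section{Related work}

\paragraph{Weight sharing and symmetry}
Gains from invariance have been quantified for kernel and random-feature models \citep{mei}. \citet{li} and \citet{lahoti} separate convolutional networks from rotation-equivariant learners, and our definition of an agnostic learner follows that line of work. \citet{mori} compare convolutional and locally connected students in a solvable teacher--student model. We are not aware of an earlier Bayes-optimal formula, even a conjectural one, for the teacher in regime (B).

\paragraph{Bayes-optimal learning at growing width}
The jump in Theorem~\ref{thm:threshold} is a convolutional form of the specialization transition of committee machines \citep{aubin}. \citet{mlp} predict that fully connected networks of extensive width learn their quadratic part before specializing; see also \citet{nguyen}. For the trivial group, Theorem~\ref{thm:sub} concerns a wide committee machine of the kind studied by such physics methods. We need that case only as the benchmark for Corollary~\ref{cor:rate}. \citet{nse} study computational gaps in that model. Our results are information-theoretic.

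\paragraph{Methods}
Computing mutual information one sample at a time, through a conditional central limit theorem, follows \citet{reeves}. The Hamilton--Jacobi viewpoint and the use of joint concavity come from \citet{cmx}, who treat a fixed number of order parameters. \citet{bkr} reduce matrix factorization of slowly growing rank to rank one. Localizing a posterior by a weak Gaussian observation appears in \citet{eam}, and counting the possible fields is in the spirit of \citet{cd}. The new ingredient here is the data-dependent comparison of Subsection~\ref{sec:lower}, with its reduction to one Fourier block.

\section{Proof outline}

\subsection{Proof overview}\label{sec:overview}
For a $d\times m$ matrix $W$ with columns $W_a$, put
\[
\theta_j(W)=m^{-1/2}\sum_aW_a^{\otimes j},\qquad\text{so that}\qquad
\ip{\theta_j(W),\theta_j(W')}=\frac1m\sum_{a,b}(W^\top W')_{ab}^j .
\]
We identify symmetric tensors with functions by the isometry that sends $w^{\otimes j}$ to $h_j(\ip{w,\cdot})$ for unit $w$. If $W^\star$ has columns $gw_l$, then $f=\sum_j\sigma_j\theta_j(W^\star)$.

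Pooling makes the outputs of several typical teachers jointly Gaussian, however their filters are correlated. This reduces learning from labels to observing $f$ itself in Gaussian noise. In that problem the degree-one part has negligible dimension. The degree-two part is $m^{-1/2}WW^\top$, which splits over Fourier blocks. The higher degrees couple all the blocks. We replace them by a linear observation of $WA^{1/2}$, which also splits. A scalar matrix $A$ gives the upper bound on the information. The lower bound needs a matrix $A$ built from the posterior mean.

\subsection{Denoising and learning from labels}
Fix $\varepsilon_2,\varepsilon_4\ge0$. They vanish except in Section~\ref{sec:threshold}, which concerns (B). The experiment $\mathcal E(n,s)$ consists of $\cD_n$ and observations of
\[
\sqrt{sN}\,f,\qquad\sqrt{\varepsilon_2N}\,\theta_2(W^\star),\qquad\sqrt{\varepsilon_4N}\,\theta_4(W^\star).
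\]
Let $I(n,s)$ be its mutual information with $W^\star$, and put $h(e)=\frac12\log(1+e/\tau^2)$.

\begin{proposition}[Denoising]\label{prop:den}
For every $s\ge0$,
\[
\frac{I(0,s)}N\to D(s):=\min_{0\le q<1}\Bigl\{\Psi(q,\gamma s+\varepsilon_2)+\frac s2(\phi(1)-\phi(q))+\frac{\varepsilon_4}2(1-q^4)\Bigr\}.
\]
\end{proposition}

\begin{proposition}[Labels]\label{prop:lab}
For every $\alpha>0$, $I(n,0)/N\to\min_{t>0}\{\ell_\alpha(t)+D(t)\}$. If $\varepsilon_2=\varepsilon_4=0$ and this limit is differentiable at $\alpha$, then $h(R_n)$ converges to its derivative.
\end{proposition}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:sub}]
The propositions give \eqref{eq:main} in both regimes. The samples are conditionally i.i.d., so $I_n$ is concave in $n$. Hence $\cI$ is concave, and differentiable off a countable set. Where it is differentiable, every minimizer $t$ satisfies $\cI'(\alpha)=\partial_\alpha\ell_\alpha(t)=h(\alpha/t-\tau^2)$. This gives uniqueness and the limit of $R_n$. For $e\ge0$, the minimum of $\ell_\alpha(t)+te/2$ is $\alpha h(e)$, attained at $t=\alpha/(\tau^2+e)$. When $\gamma=0$, taking $e=\phi(1)-\phi(q)$ gives \eqref{eq:sub} and its risk.
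\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $O$ be Haar distributed. An agnostic learner has the same risk for the teachers $W^\star$ and $OW^\star$, and the Bayes estimator for $OW^\star$ is agnostic. So $R_n^{\rm ag}$ is the Bayes risk for $OW^\star$. Our proofs use the teacher only through properties (A1)--(A3) of Lemma~\ref{lem:geo}. By that lemma, Theorem~\ref{thm:sub} applies to $OW^\star$ with the trivial group and $K=r$, hence with $N=rd$. This proves the first claim.

The curve $R_*$ is nonincreasing. By \eqref{eq:sub}, it tends to $\phi(1)$ as $\alpha\to0$ and to $0$ as $\alpha\to\infty$. A minimizer $q_*>0$ satisfies $\alpha\phi'(q_*)/(\tau^2+\phi(1)-\phi(q_*))=q_*/(1-q_*)$, which determines $\alpha$. So $R_*$ takes no value in $(0,\phi(1))$ twice, and it crosses $\varrho$ at a single point $\alpha_\varrho\in(0,\infty)$. The two sample sizes are $(1+o(1))\alpha_\varrho rd$ and $(1+o(1))\alpha_\varrho d$.
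\end{proof}

Theorem~\ref{thm:threshold} is proved in Section~\ref{sec:threshold}.

\section{Gaussian channels and auxiliary estimates}

Constants $c,C>0$ depend only on fixed parameters and may change from line to line. We write $a\lesssim b$ for $a\le C(\log d)^Cb$. An event is \emph{negligible} if its probability decays faster than every power of $d$. For matrices with $m$ columns, put $\ip{A,B}_m=\tr(A^\top B)/m$ and $|A|^2=\ip{A,A}_m$. Write $\mmse(X\mid\cF)=\E\|X-\E[X\mid\cF]\|^2$. \emph{Replicas} are conditionally independent posterior samples. The true signal may be taken as one of them.

\subsection{Gaussian channels}
We use the following facts \citep{gsv,pp}. Observing $A^{1/2}X$ and $B^{1/2}X$, with $A,B\succeq0$, is equivalent to observing $(A+B)^{1/2}X$. The information is nondecreasing and concave in $A$. Its first two derivatives in a direction $\dot A$ are $\frac12\E\tr(\dot A\Sigma)$ and $-\frac12\E\tr((\dot A\Sigma)^2)$, where $\Sigma$ is the posterior covariance. In particular, if $Y$ is a new observation of $X$ and $\cF$ is any earlier information, then
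\begin{equation}\label{eq:immse}
\tfrac12\mmse(X\mid\cF,Y)\le I(X;Y\mid\cF)\le\tfrac12\mmse(X\mid\cF).
\end{equation}
This also holds for each fixed realization of $\cF$.

For the block channel, put $Q(u,\lambda)=1-2\partial_u\psi=\E\|\bar\Xi\|_F^2/(kK)$, where $\bar\Xi$ is the posterior mean. Sign symmetry gives $Q(0,\lambda)=0$. The function $Q$ is nondecreasing in $\lambda$, and $Q(u,0)=u/(1+u)$. The second-derivative formula gives $0<\partial_uQ\le C_0$, uniformly in $u$ and $\lambda$. So $Q(\cdot,\lambda)$ is a bijection from $[0,\infty)$ to $[0,1)$. Its inverse $u(q,\lambda)$ attains the supremum defining $\Psi$, and
\begin{equation}\label{eq:Psi}
\Psi(q,\lambda)=\psi(0,\lambda)+\frac12\int_0^qu(v,\lambda)\,dv,\qquad\frac v{C_0}\le u(v,\lambda)\le\frac v{1-v}.
\end{equation}
The inverse is nonincreasing in $\lambda$. The function $\Psi$ is continuous, and $\Psi(q,\lambda)\ge\Psi(q,0)\to\infty$ as $q\to1$. Hence all the minima above are attained.

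The \emph{information density} of an observation of $X$ is
\begin{equation}\label{eq:iota}
\iota_X=-\log\tilde\E\exp\bigl(\ip{Z,\tilde X-X}-\tfrac12\|\tilde X-X\|^2\bigr),
\end{equation}
where $\tilde\E$ averages over an independent copy $\tilde X$. Its mean is the mutual information. Given the inputs, the labels are an observation of $(f(x_i)/\tau)_{i\le n}$, so this definition covers $\mathcal E(n,s)$. Write $\|X\|_2^2=\E\|X\|^2$.

\begin{lemma}[Stability]\label{lem:stab}
For coupled signals $X,X'$ observed with the same noise,
\[
\E|\iota_X-\iota_{X'}|\le2(1+\|X\|_2+\|X'\|_2)\|X-X'\|_2 .
\]
If $X-X'$ is a function of a discrete variable $V$, then also $\E|\iota_X-\iota_{X'}|\le4H(V)$.
\end{lemma}
\begin{proof}
Differentiate \eqref{eq:iota} along $X_v=X+v\dot X$, where $\dot X=X'-X$. The derivative is the posterior average of $\ip{\tilde Z,\dot X-\tilde{\dot X}}$, where $\tilde Z=Z+X_v-\tilde X_v$. The replica together with $\tilde Z$ has the same law as the truth together with $Z$. So $\E|\ip{\tilde Z,\tilde{\dot X}}|=\E|\ip{Z,\dot X}|\le\|\dot X\|_2$. The remaining term satisfies $\E|\ip{X_v-\tilde X_v,\dot X}|\le2\|X_v\|_2\|\dot X\|_2$.

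For the second claim, let $Y$ be the observation. Then $\iota_X$ is the information density given $V$ plus $\log[\mathbb P(V\mid Y)/\mathbb P(V)]$. The first term is the same for $X$ and $X'$. The second has $L^1$ norm at most $2H(V)$.
\end{proof}

\subsection{A regularized teacher}
The group acts by left translation on the hidden units $(g,l)$ as well as on the coordinates. Call a matrix \emph{equivariant} if it intertwines the actions on its rows and columns. Let $W^G$ be the weight matrix of independent filters with law $\mathcal N(0,\Id_d/d)$. Then $\sqrt\Delta\,W^G$ is a standard Gaussian vector in the $N$-dimensional space of equivariant $d\times m$ matrices. Moreover,
\begin{equation}\label{eq:iso}
\E[W^{G\top}W^G]=\Id_m,\qquad\E[W^GW^{G\top}]=(m/d)\Id_d .
\end{equation}
Let $W^\circ$ be the Frobenius projection of $W^G$ onto $\{\|W\|_\op\le\log d\}$. It is equivariant. For the norm $|\cdot|$, it is an $N^{-1/2}$-Lipschitz function of that standard Gaussian vector. The next three lemmas are proved in the appendices.

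\begin{lemma}[Teacher geometry]\label{lem:geo}
The event $W^\circ\ne W^G$ is negligible. The teacher $W^\star$, which has unit columns, can be coupled with $W^G$ so that:
\begin{itemize}
\item[\textup{(A1)}] $\|W^\star\|_\op\lesssim1$ off a negligible event, and $\E|W^\star-W^G|^2\le d^{-c}$;
\item[\textup{(A2)}] the off-diagonal entries of $W^{\star\top}W^\star$ are $O(d^{-1/2})$ in every $L^p$, $p<\infty$;
\item[\textup{(A3)}] $\theta_1(W^\star)$ lies in a fixed subspace of dimension $N/m$, and $\E\|\theta_1(W^\star)\|^4\le C$.
\end{itemize}
The teacher $OW^\star$ of Corollary~\ref{cor:rate} satisfies \textup{(A1)--(A3)} for the trivial group with $K=r$. These properties imply, for each fixed $j\ge2$:
\begin{enumerate}
\item[\textup{(a)}] $\|\theta_j(W)-\theta_j(W')\|\lesssim|W-W'|$ if $\|W\|_\op,\|W'\|_\op\lesssim1$, and $\theta_j(W^\star),\theta_j(W^G),\theta_j(W^\circ)$ differ by $o(1)$ in $L^2$;
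\item[\textup{(b)}] $\|\theta_j(W^\star)\|\le\|\theta_2(W^\star)\|$, $\E\|\theta_2(W^\star)\|^4\le C$, and $\E\|\theta_j(W^\star)\|^2\to1$ if $j\ge j_0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Joint Gaussianity]\label{lem:clt}
The variables $f(x)^2$ are uniformly integrable in $d$. Let $g$ be a fixed linear combination of a fixed number of arbitrarily coupled copies of $f$. Then $\E|\E_xe^{\mathrm ig(x)}-e^{-\|g\|^2/2}|\to0$.
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
Let $X=X(W^\circ)$ satisfy $\|X\|\lesssim\sqrt N$ and $\|X(W)-X(W')\|\lesssim\sqrt N\,|W-W'|$. Then $\iota_X-\E\iota_X$ is sub-Gaussian with variance proxy $\lesssim N$. If one adds $O(N)$ samples labeled by $f^\circ=\sum_{j=2}^P\sigma_j\theta_j(W^\circ)$, with $P$ fixed, the information density has variance $\lesssim N$.
\end{lemma}

Let $\iota$ be the information density of $\mathcal E(n,s)$. Let $\iota^\circ$ be its analogue with $(f,W^\star)$ replaced by $(f^\circ,W^\circ)$. We claim that
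\begin{equation}\label{eq:reg}
\limsup_{d\to\infty}\frac1N\E|\iota-\iota^\circ|\le C\Bigl(\sum_{j>P}\sigma_j^2\Bigr)^{1/2},
\end{equation}
with $C$ independent of $P$. Since $\|\theta_1(W^\star)\|\le\sqrt m$, (A3) lets us round this vector to accuracy $1/d$ with entropy $O((N/m)\log d)=o(N)$. The second part of Lemma~\ref{lem:stab} removes the rounded linear term. The first part, with Lemma~\ref{lem:geo}, handles all remaining differences. This proves \eqref{eq:reg}. Together with Lemma~\ref{lem:conc}, it gives
\begin{equation}\label{eq:conc}
\E|\iota-\E\iota|=o(N).
\end{equation}

\section{Proof of the denoising formula}

\subsection{Proof strategy}
Fix $\lambda\ge0$, with $\lambda=0$ in (S). Fix a polynomial $\chi(q)=\sum_{j\ge j_0}\chi_jq^j$ with $\chi_j\ge0$, and put $\Theta=\bigoplus_j\sqrt{\chi_j}\,\theta_j$. Let $t\ge0$ and let $A\succeq0$ be an equivariant $m\times m$ matrix. Define $NJ(t,A)$ as the information about $W$ in observations of
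\[
\sqrt{tN}\,\Theta(W),\qquad\sqrt{\lambda N}\,\theta_2(W)=\sqrt{\lambda\Delta}\,WW^\top,\qquad\sqrt\Delta\,WA^{1/2}.
\]
The function $J$ is nondecreasing and jointly concave. By Lemma~\ref{lem:stab}, the choices $W=W^G$ and $W=W^\circ$ give the same $J$ up to $o(1)$, uniformly for $t\le2$ and $\|A\|_\op\lesssim1$. We will prove
\begin{equation}\label{eq:goal}
J(1,0)\to J_*:=\min_{0\le q<1}\bigl\{\Psi(q,\lambda)+\tfrac12(\chi(1)-\chi(q))\bigr\}.
\end{equation}
Take $\lambda=\gamma s+\varepsilon_2$, and let $\chi$ be the degree-$P$ truncation of $s\phi(q)+\varepsilon_4q^4$. These truncations converge uniformly on $[0,1]$. So \eqref{eq:goal} and \eqref{eq:reg} give Proposition~\ref{prop:den}.

\subsection{The decoupled problem and the upper bound}

\begin{lemma}\label{lem:dec}
Let $W=W^G$ and $t=0$.
\begin{enumerate}
\item[\textup{(i)}] $J(0,A)\ge\frac1m\sum_i\psi(u_i,\lambda)$, where $u_i$ runs over all but $o(m)$ of the eigenvalues of $A$. The number omitted does not depend on $A$.
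\item[\textup{(ii)}] Let $A=u\Id$ with $u$ fixed, and $Q=Q(u,\lambda)$. Then $J(0,A)\to\psi(u,\lambda)$. The minimum mean square errors of $W/\sqrt m$ and $\Theta$ tend to $1-Q$ and $\chi(1)-\chi(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W'$ be a replica and $B=W^\top W'$. The two errors in (ii) are $1-\E\tr B/m$ and $\chi(1)-\frac1m\E\sum_{a,b}\chi(B_{ab})+o(1)$.

\emph{Regime \textup{(S)}.} The channel is linear and the prior is Gaussian. So $2NJ(0,A)$ is the trace of the map $W\mapsto W\log(\Id+A)$ on equivariant matrices. By \eqref{eq:iso} this trace is $\Delta\tr\log(\Id+A)$, which gives (i) with equality. For $A=u\Id$ we have $W'=QW+\sqrt{1-Q^2}\,W''$, with $W''$ an independent copy of $W$. Each entry of $B-Q\Id$ is thus $O(d^{-1/2})$ in every $L^p$. Since $m/d\to0$, (ii) follows.

\emph{Regime \textup{(B)}.} An equivariant matrix is an array of $r\times r$ right-convolution operators. The Fourier transform on $\cG$ turns it into $\bigoplus_\rho\Id_{\dim\rho}\otimes\hat W(\rho)$ and respects products and adjoints. Realize the typical $\rho$ by real matrices if $\mathbb F=\R$, and keep one from each conjugate pair if $\mathbb F=\mathbb C$. This leaves $(1-o(1))r/(\beta k^2)$ blocks, each of weight $\beta k$ in the squared Frobenius norm. By Schur orthogonality, these blocks of $W$ are independent copies of $\Xi$, independent of the atypical blocks. Only the equivariant part of the noise matters. The experiment therefore splits, and in a typical block one observes
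\[
\sqrt{\beta k\Delta}\;\Xi\hat A(\rho)^{1/2}\qquad\text{and}\qquad\sqrt{\beta k\Delta\lambda}\;\Xi\Xi^* .
\]

Right multiplication by a unitary matrix over $\mathbb F$ preserves both $\Xi\Xi^*$ and the law of $\Xi$. So the information in the block is a symmetric function $\Lambda(\mathbf u)$ of the eigenvalues $\mathbf u\in\R_+^{kK}$ of $\hat A(\rho)$. The derivative $\partial_i\Lambda$ is proportional to the error in estimating the $i$th column, which is nonincreasing in every coordinate. Hence
\[
\Lambda(\mathbf u)+\Lambda(\mathbf u')\ge\Lambda(\mathbf u\vee\mathbf u')+\Lambda(\mathbf u\wedge\mathbf u').
\]
Start from the $kK$ cyclic shifts of $\mathbf u$, and sort them coordinatewise by repeatedly replacing a pair with its maximum and minimum, as in \citet{lorentz}. The result is the list of constant vectors $u_i\mathbf 1$. Therefore
\[
\Lambda(\mathbf u)\ge\frac1{kK}\sum_i\Lambda(u_i\mathbf 1)=\beta k\Delta\sum_i\psi(u_i,\lambda).
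\]
Each $u_i$ occurs $\beta k$ times in the spectrum of $A$, and $N=m\Delta$. Summing over typical blocks proves (i).

Let $A=u\Id$. The atypical part of $W$ has rank $O(r^{1-c})$ and operator norm $\lesssim1$ in every $L^p$. By \eqref{eq:immse} it carries information $o(N)$, so $J(0,u\Id)\to\psi(u,\lambda)$. An equivariant $m\times m$ matrix repeats each entry $r$ times. Hence the atypical part of $B-Q\Id$ has entries $\lesssim r^{-c/2}$. In typical blocks, right invariance gives $\E[\Xi^*\Xi']=Q\Id$. By Fourier inversion, each entry of the typical part of $B-Q\Id$ is a sum of $O(r)$ independent centered terms of size $O(1/r)$. It is thus $O(r^{-1/2})$ in every $L^p$. So $\max_{a,b}|B_{ab}-Q\delta_{ab}|$ is polynomially small in every $L^p$. The rows of $B$ have Euclidean norm $\lesssim1$, and $\chi$ has no term of degree below three. This proves (ii).
\end{proof}

The concave function $J$ lies below its tangent at $(0,u\Id)$. By Lemma~\ref{lem:dec}(ii),
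\[
\limsup J(1,0)\le\psi(u,\lambda)-\tfrac u2(1-Q)+\tfrac12(\chi(1)-\chi(Q))=\Psi(Q,\lambda)+\tfrac12(\chi(1)-\chi(Q)).
\]
As $u$ varies, $Q$ ranges over $[0,1)$. Thus $\limsup J(1,0)\le J_*$.

\subsection{The lower bound}\label{sec:lower}
If $\chi=0$, Lemma~\ref{lem:dec}(ii) with $u=0$ already gives \eqref{eq:goal}. Assume $\chi\ne0$ and take $W=W^\circ$.

\medskip\noindent\textbf{Step 1: Rounding overlaps.}
Let $\epsilon=d^{-1/4}$ in (B) and $\epsilon=1/d$ in (S). Let $T$ round each entry of a matrix toward zero to a multiple of $\epsilon$. Let $\mathcal B$ be the set of equivariant $m\times m$ matrices of operator norm at most $2(\log d)^2$. Each is determined by $K$ rows, of Euclidean norm $\lesssim1$. In (B) a rounded row has $\lesssim\sqrt d$ nonzero entries. In (S) these rows have $Km=Nm/d$ entries in all. In both cases,
\[
\log\#(T\mathcal B)\lesssim\kappa N\qquad\text{for some }\kappa=d^{-c}.
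\]
For $B\in\mathcal B$ and $j\ge j_0$, put $|B|_j^j=\frac1m\sum_{a,b}|B_{ab}|^j$. Let $B^{[j]}$ have entries $\sgn(B_{ab})|(TB)_{ab}|^{j-1}$; it is a function of $TB$. Then
\begin{equation}\label{eq:round}
\|B^{[j]}\|_\op\lesssim1,\qquad|B|_j\lesssim1,\qquad|B|_j^j-|TB|_j^j\lesssim d^{-c}.
\end{equation}
For $j\ge3$, this holds because every row and column satisfies $\sum|B_{ab}|^{j-1}\lesssim1$. The case $j=2$ occurs only in (S), where $\|TB-B\|_\op\le m/d$.

\medskip\noindent\textbf{Step 2: Choosing a base point.}
Put $\eta=\kappa^{1/4}$. Let $e_W(t,s)$ and $e_\Theta(t,s)$ be the minimum mean square errors of $W/\sqrt m$ and $\Theta$ at $(t,s\Id)$. Both are $\lesssim1$ and nonincreasing in $t$ and $s$. Consider the points $(t,s)=((1-\eta)^{-i},i\eta)$ for $0\le i\le\eta^{-1/2}$. By the pigeonhole principle, one of them satisfies, with $t'=t/(1-\eta)$,
\begin{equation}\label{eq:base}
e_W(t,s)-e_W(t,s+\eta)\lesssim\sqrt\eta,\qquad e_\Theta(t,s)-e_\Theta(t',s)\lesssim\sqrt\eta .
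\end{equation}
Fix this point and note that $J(t,s\Id)=J(1,0)+o(1)$. Let $\cF$ denote its observations. Put $\bar W=\E[W\mid\cF]$ and $\bar B=\bar W^\top\bar W\succeq0$.

\medskip\noindent\textbf{Step 3: Replica overlaps are close to $\bar B$.}
Let $W'$ be a replica, $B=(W-\bar W)^\top W'$ and $V=B^{[j]}$. Let $Y$ be a new observation of $\sqrt{\eta\Delta}\,W$. Given $\cF$, the replica is independent of $(W,Y)$. So \eqref{eq:immse} gives
\[
\frac{\eta N}2e_W(t,s+\eta)\le I(W;Y\mid\cF,W')\le H(V)+\frac{\eta N}2\mmse\bigl(W/\sqrt m\mid\cF,W',V\bigr).
\]
With $\check W=\E[W\mid\cF,W',V]$, it follows from \eqref{eq:base} that $\E|\check W-\bar W|^2\lesssim\sqrt\eta+\kappa/\eta$. Hence
\[
\E|TB|_j^j\le\E\ip{V,B}_m=\E\ip{\check W-\bar W,W'V^\top}_m\lesssim d^{-c}.
\]
By \eqref{eq:round}, $\E|B|_j\lesssim d^{-c}$. Now $W^\top W'-\bar B=B+\bar W^\top(W'-\bar W)$. The last term is a conditional expectation of $W^\top(W'-\bar W)$, which has the law of $B^\top$. Thus $\E|W^\top W'-\bar B|_j\lesssim d^{-c}$ for each $j\ge j_0$. We conclude that
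\begin{equation}\label{eq:eTheta}
e_\Theta(t,s)=\E\|\Theta\|^2-\frac1m\E\sum_{a,b}\chi\bigl((W^\top W')_{ab}\bigr)\ge\chi(1)-\frac1m\E\sum_{a,b}\chi\bigl(|(T\bar B)_{ab}|\bigr)-o(1).
\end{equation}

\medskip\noindent\textbf{Step 4: A side channel chosen from the data.}
Let $S=\sum_jj\chi_j\bar B^{[j]}$, so that $S_{ab}=\sgn(\bar B_{ab})\,\chi'(|(T\bar B)_{ab}|)$. Let $U$ be the positive part of the symmetric matrix $S$, in the spectral sense. It is $\cF$-measurable. It takes values in a deterministic set $\mathcal U$ of equivariant positive semidefinite matrices of norm $\lesssim1$, with $\log\#\mathcal U\lesssim\kappa N$.

For fixed $A\in\mathcal U$, add to $\cF$ an observation of $\sqrt{\eta\Delta}\,WA^{1/2}$. Let $\iota_A$ be the resulting information density, and let $\iota_0$ be that of $\cF$. Then $\E\iota_A=NJ(t,s\Id+\eta A)$. By Lemma~\ref{lem:conc} and the sub-Gaussian maximal inequality,
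\[
\E\max_{A\in\mathcal U}|\iota_A-\E\iota_A|\lesssim N\sqrt\kappa .
\]
Put $\Gamma=\E[W^\top W\mid\cF]-\bar B$. Applying \eqref{eq:immse} at each realization of $\cF$ gives
\[
\E[\iota_A\mid\cF]\le\E[\iota_0\mid\cF]+\tfrac12\eta N\ip{A,\Gamma}_m .
\]
We may substitute $A=U$, since $U$ is $\cF$-measurable. The last two displays then give
\begin{equation}\label{eq:adapt}
\E J(t,s\Id+\eta U)\le J(t,s\Id)+\frac\eta2\E\ip{U,\Gamma}_m+o(\eta).
\end{equation}
On the left, the deterministic function $J$ is evaluated at a random point.

Next, $(t,s\Id+\eta A)=\eta\,(0,s\Id+A)+(1-\eta)(t',s\Id)$, and $(1-\eta)(t'-t)=\eta t\ge\eta$. Concavity, monotonicity and \eqref{eq:immse} give, for every $A$,
\[
J(t,s\Id+\eta A)\ge\eta J(0,A)+(1-\eta)J(t,s\Id)+\frac\eta2e_\Theta(t',s).
\]
Insert this in \eqref{eq:adapt}, divide by $\eta$ and use \eqref{eq:base}:
\begin{equation}\label{eq:key}
J(1,0)\ge\E J(0,U)-\tfrac12\E\ip{U,\Gamma}_m+\tfrac12e_\Theta(t,s)-o(1).
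\end{equation}
For fixed $A\in\mathcal U$, the variable $\ip{A,W^\top W}_m$ has mean $\tr A/m+o(1)$ by \eqref{eq:iso}. It is sub-Gaussian with variance proxy $\lesssim1/N$. The maximal inequality therefore gives
\begin{equation}\label{eq:Gamma}
\E\ip{U,\Gamma}_m=\E\tr U/m-\E\ip{U,\bar B}_m+o(1).
\end{equation}

\medskip\noindent\textbf{Step 5: From entries to eigenvalues.}
Let $\chi^*(u)=\sup_{q\ge0}\{qu-\chi(q)\}$ and $\zeta(x)=\chi^*(\sqrt x)$. At $x=\chi'(q)^2$ we have $\zeta'(x)=q/(2\chi'(q))$, which is nonincreasing in $q$. So $\zeta$ is concave and nonnegative, with $\zeta(0)=0$. Subadditivity and Jensen's inequality give
\[
\sum_{a,b}\chi^*(|S_{ab}|)\ge\sum_a\zeta\bigl((S^2)_{aa}\bigr)\ge\tr\zeta(S^2)\ge\tr\chi^*(U).
\]
Since $\bar B\succeq0$ and $U\succeq S$, the equality case of Fenchel's inequality yields
\[
m\ip{U,\bar B}_m\ge m\ip{S,\bar B}_m\ge\sum_{a,b}|S_{ab}|\,|(T\bar B)_{ab}|\ge\sum_{a,b}\chi\bigl(|(T\bar B)_{ab}|\bigr)+\tr\chi^*(U).
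\]
Combine this with \eqref{eq:eTheta}, \eqref{eq:key} and \eqref{eq:Gamma}. The terms involving $T\bar B$ cancel, leaving
\[
J(1,0)\ge\E\Bigl[J(0,U)+\frac1{2m}\tr\bigl(\chi^*(U)-U+\chi(1)\Id\bigr)\Bigr]-o(1).
\]
The function $\chi^*(u)-u+\chi(1)$ is nonnegative, so we may drop the eigenvalues omitted in Lemma~\ref{lem:dec}(i). That lemma gives
\[
\liminf J(1,0)\ge\min_{u\ge0}\bigl\{\psi(u,\lambda)+\tfrac12(\chi^*(u)-u+\chi(1))\bigr\}.
\]
The function in braces has derivative $\frac12((\chi')^{-1}(u)-Q(u,\lambda))$, which is positive for large $u$. At a minimizer, $(\chi')^{-1}(u)=Q(u,\lambda)=:q$. This also holds at $u=0$, where both sides vanish. Since $\chi^*(u)=qu-\chi(q)$, the minimum equals $\Psi(q,\lambda)+\frac12(\chi(1)-\chi(q))\ge J_*$. This proves \eqref{eq:goal} and Proposition~\ref{prop:den}.\qed

\section{From labels to denoising}

We prove Proposition~\ref{prop:lab}. Put $i_d(\alpha,s)=I(\lfloor\alpha N\rfloor,s)/N$. Let $e_d=2\partial_si_d$ be the minimum mean square error of $f$. It is bounded by a constant $C_1$ and nonincreasing in both arguments. The Gaussian maximum-entropy bound and Jensen's inequality give
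\begin{equation}\label{eq:maxent}
I(n+1,s)-I(n,s)\le h(e_d(\alpha,s)).
\end{equation}
It suffices to argue along subsequences. So we may assume that $i_d\to i$ locally uniformly. The limit is Lipschitz and concave in each variable separately, and $i(0,\cdot)=D$.

\medskip\noindent\textbf{Step 1: The equation $\partial_\alpha i=h(2\partial_si)$ holds almost everywhere.}
Let $\bar f_s$ and $\Sigma$ be the posterior mean and covariance of $f$. We have $-\partial_se_d=N\,\E\|\Sigma\|_{\rm HS}^2$. So along a further subsequence, $\E\|\Sigma\|_{\rm HS}^2\to0$ for almost every $(\alpha,s)$. Fix such an interior point at which $i$ is differentiable, and put $e=2\partial_si$. By concavity, $e_d\to e$ and $I(n+1,s)-I(n,s)\to\partial_\alpha i$.

Realize the observation of $\sqrt{sN}f$ as the process $\sqrt N\,sf+\mathsf B_s$, with $\mathsf B$ a cylindrical Brownian motion. It\^o's formula gives the pointwise I-MMSE identity \citep{vw}
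\[
d\iota=\tfrac N2\|f-\bar f_s\|^2\,ds+\sqrt N\,\ip{f-\bar f_s,d\mathsf B_s}.
\]
The martingale part is $O(\sqrt N)$ in $L^2$. So for fixed $\eta>0$, \eqref{eq:conc} shows that $\eta^{-1}\int_s^{s+\eta}\|f-\bar f_v\|^2dv$ is within $o(1)$ of its mean in $L^1$. Also $\E\|\bar f_v-\bar f_s\|^2=e_d(\alpha,s)-e_d(\alpha,v)$. Letting $d\to\infty$ and then $\eta\to0$ gives $\|f-\bar f_s\|^2\to e$ in $L^1$. For a replica $f'$ we have $\E\ip{f-\bar f_s,f'-\bar f_s}^2=\E\|\Sigma\|^2_{\rm HS}\to0$. Hence $\|f-f'\|^2\to2e$ in $L^1$.

Let $x$ be a new input. Let $\varphi$ be the characteristic function of $(f-\bar f_s)(x)$, given $x$ and the observations. Lemma~\ref{lem:clt} gives
\[
\E|\varphi(z)|^2=\E e^{\mathrm iz(f-f')(x)}\to e^{-ez^2},\qquad\E\varphi(z)\to e^{-ez^2/2}.
\]
For the second limit, replace $\bar f_s$ by an average of $L$ replicas, at an $L^2$ cost of $O(L^{-1/2})$, and let $L\to\infty$. So the conditional law of $(f-\bar f_s)(x)$ converges weakly, in probability, to $\mathcal N(0,e)$. The increment $I(n+1,s)-I(n,s)$ is the mean information of a scalar Gaussian channel with this input law. That information is weakly lower semicontinuous. Fatou's lemma gives $\partial_\alpha i\ge h(e)$, and \eqref{eq:maxent} gives the reverse inequality.

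\medskip\noindent\textbf{Step 2: Solving the equation.}
The function $\ell_1$ is convex, and $\ell_\alpha(t)=\alpha\ell_1(t/\alpha)$. Moreover $h(e)-ve/2\le\ell_1(v)$, with equality when $v=1/(\tau^2+e)$. Integrate the equation along almost every line $a\mapsto(a,s_0+v(\alpha-a))$ and let $s_0\to0$. This gives $i(\alpha,0)\le D(\alpha v)+\alpha\ell_1(v)$ for every $v>0$.

For the converse, fix $\epsilon>0$. Let $e_+(a,s)$ be twice the right derivative of $i$ in $s$. It is a supremum of continuous difference quotients, hence lower semicontinuous. Take $a>0$ and $s\ge0$, and put $e=e_+(a,s)$ and $v=1/(\tau^2+e)$. By Step 1, $\partial_\alpha i\ge h(e)-\epsilon$ almost everywhere near $(a,s)$. So for small $\eta>0$,
\begin{equation}\label{eq:local}
i(a-\eta,s+v\eta)\le i(a,s+v\eta)-\eta(h(e)-\epsilon)\le i(a,s)-\eta(\ell_1(v)-\epsilon).
\end{equation}
Consider the set of $a\in[0,\alpha]$ for which some $v\in[1/(\tau^2+C_1),1/\tau^2]$ satisfies
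\[
i(\alpha,0)\ge i(a,(\alpha-a)v)+(\alpha-a)(\ell_1(v)-\epsilon).
\]
This set is closed and contains $\alpha$. By \eqref{eq:local} and convexity of $\ell_1$, its minimum cannot be positive. So it contains $0$. Letting $\epsilon\to0$ gives $i(\alpha,0)=\min_t\{D(t)+\ell_\alpha(t)\}$.

\medskip\noindent\textbf{Step 3: The risk.}
Let $\varepsilon_2=\varepsilon_4=0$, and suppose that $\cI=i(\cdot,0)$ is differentiable at $\alpha$. By \eqref{eq:maxent}, $\liminf h(R_n)\ge\cI'(\alpha)$.

Fix $\alpha''<\alpha'<\alpha$, and let $Y$ be the observation of $\sqrt{sN}f$. We have $I(\cD_n;Y)\le I(f;Y)\le CsN$. By the chain rule, some $n'\in[\alpha'N,n)$ satisfies
\[
I(y;Y\mid\cD_{n'},x)\le\omega:=Cs/(\alpha-\alpha'),
\]
where $(x,y)$ is a new sample. Truncate $y$ at a level $b$ and apply Pinsker's inequality. This gives
\[
R_n-e_d(\alpha',s)\le\E\bigl(\E[y\mid\cD_{n'},x,Y]-\E[y\mid\cD_{n'},x]\bigr)^2\le4b^2\omega+2\E[y^2\mathbf 1_{|y|>b}].
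\]
By Step 1 and monotonicity of $e_d$, for almost every $s$,
\[
\limsup h(e_d(\alpha',s))\le\frac{i(\alpha',s)-i(\alpha'',s)}{\alpha'-\alpha''}.
\]
Let $s\to0$, then $b\to\infty$ using uniform integrability, and finally $\alpha'',\alpha'\uparrow\alpha$. We obtain $\limsup h(R_n)\le\cI'(\alpha)$.\qed

\section{Proof of the recovery threshold}\label{sec:threshold}

\noindent\textbf{Step 1: The minimizers.}
Let $G(q,t)=F(q,t)-F(0,t)$. By \eqref{eq:Psi} and $\phi(q)\le\phi(1)q^3$, for $t'\ge t$,
\begin{equation}\label{eq:G}
\frac{q^2}{4C_0}-\frac t2\phi(1)q^3\le G(q,t)\le\Psi(q,0)-\frac t2\phi(q),\qquad G(q,t')\le G(q,t)-\frac{t'-t}2\phi(q).
\end{equation}
So there is $t_c\in(0,\infty)$ such that $q=0$ is the only minimizer of $F(\cdot,t)$ for $t<t_c$, and is not a minimizer for $t>t_c$. Every nonzero minimizer satisfies
\begin{equation}\label{eq:gap}
q\ge1/(2C_0\,t\,\phi(1)).
\end{equation}
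By continuity, $F(\cdot,t_c)$ has both the minimizer $0$ and a nonzero minimizer. The last inequality in \eqref{eq:G} then shows that $\min_qF(q,t)$ has a strict concave kink at $t_c$. Since $\ell_\alpha$ is smooth, $t_c$ never minimizes \eqref{eq:main}.

The minimizing values of $t$ are nondecreasing in $\alpha$, because $\partial_\alpha\partial_t\ell_\alpha<0$. They lie in $[\alpha/(\tau^2+C_1),\alpha/\tau^2]$. So they pass $t_c$ at a single point $\alpha_c\in(0,\infty)$. Their one-sided limits there are minimizers, and hence lie strictly on either side of $t_c$. This proves (c) and the claims about minimizers.

\medskip\noindent\textbf{Step 2: Below the threshold.}
Let $W'$ be a replica given $\cD_n$. Put $B=W^{\star\top}W'$ and $\mu=\max_{a,b}|B_{ab}|$. Since $|B|^2=\ip{\theta_2(W^\star),\theta_2(W')}$ is bounded in $L^2$,
\begin{equation}\label{eq:mu}
\E\|\E[f_{\ge3}\mid\cD_n]\|^2=\frac1m\E\sum_{a,b}\phi(B_{ab})\le\phi(1)\E[\mu|B|^2]\le C(\E\mu^2)^{1/2}.
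\end{equation}
Let $\alpha<\alpha_c$, and take $\varepsilon_2=0$ and $\varepsilon_4>0$ small. By compactness, the minimizers of the perturbed formula have $q$ close to $0$. The gap \eqref{eq:gap} holds with $t\phi(1)+\varepsilon_4$ in place of $t\phi(1)$, so they have $q=0$. The limiting information is therefore $\cI(\alpha)+\varepsilon_4/2$. By \eqref{eq:immse}, $\mmse(\theta_4\mid\cD_n)\ge1-o(1)$. Each entry of $B$ occurs $r$ times, so
\[
\E\mu^4\le K\,\E|B|_4^4=K\,\E\|\E[\theta_4\mid\cD_n]\|^2\to0 .
\]
Suppose an estimator $v$ had $\mathbb P(M(v)\ge\varrho)\ge c$ along a subsequence, for some $\varrho>0$. Take $L>2/\varrho^2$ replicas. With probability at least $c^L$, each has a column whose inner product with $v$ is at least $\varrho$, after a change of sign. The sum of these $L$ unit vectors has norm at least $L\varrho$, so two of them have inner product at least $\varrho^2/2$. This contradicts $\E\mu^4\to0$. With \eqref{eq:mu}, this proves (a).

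\medskip\noindent\textbf{Step 3: Above the threshold.}
Let $\alpha\in(\alpha_c,2\alpha_c)$ be a point of differentiability of $\cI$. By \eqref{eq:gap}, all minimizers have $q\ge q_0:=\tau^2/(4C_0\alpha_c\phi(1))$. Take $\varepsilon_2=\gamma\epsilon$ and $\varepsilon_4=0$. The perturbed objective equals
\[
\bigl[\ell_\alpha(t+\epsilon)+F(q,t+\epsilon)\bigr]+\ell_\alpha(t)-\ell_\alpha(t+\epsilon)-\tfrac\epsilon2(\phi(1)-\phi(q)).
\]
The bracket is at least $\cI(\alpha)$. As $\epsilon\to0$ the minimizers approach unperturbed ones, and $-\ell_\alpha'(t_*)=R_*/2$. So the limiting information increases by at least $\frac\epsilon2(R_*-\phi(1)+\phi(q_0))-o(\epsilon)$. By \eqref{eq:immse},
\[
\liminf\sigma_2^2\mmse(\theta_2\mid\cD_n)\ge R_*-\phi(1)+\phi(q_0).
\]
Different Hermite degrees are orthogonal, and $R_n\to R_*$. Hence $\limsup\mmse(f_{\ge3}\mid\cD_n)\le\phi(1)-\phi(q_0)$. Since $\E\|f_{\ge3}\|^2\to\phi(1)$, the left side of \eqref{eq:mu} is at least $\phi(q_0)-o(1)$. It is nondecreasing in $n$, so this holds for every $\alpha>\alpha_c$. Finally, the filters are exchangeable, so $\E\mu^2\le K\,\E M(w_1')^2$. This proves (b).\qed

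\section{Conclusion}
For every link, the optimal learning curve of a pooled convolutional layer is determined by one Fourier block, observed through its value and its power spectrum. At bounded stride the directions appear at a discontinuous transition. At sublinear width the symmetry rescales the entire curve by the order of the group.

Our results do not say when these curves can be reached in polynomial time. They also assume positive label noise, equal readout weights and, at bounded stride, a single typical kind of irreducible representation. The last two conditions are used to reduce the side channel to a scalar. Without them, the natural candidate formula has a matrix-valued order parameter.

\appendix
\section{Teacher geometry and joint Gaussianity}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
A centered Gaussian $d\times m$ matrix $W$ satisfies $\mathbb P(\|W\|_\op\ge z)\le(d+m)e^{-z^2/2v}$, where $v$ is the larger of $\|\E WW^\top\|_\op$ and $\|\E W^\top W\|_\op$ \citep{tropp}. By \eqref{eq:iso}, the event $W^\circ\ne W^G$ is negligible.

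Obtain $W^\star$ by normalizing the columns of $W^G$. Their norms are $1+O(d^{-1/2}\log d)$ off a negligible event, which gives (A1). The off-diagonal entries of $W^{G\top}W^G$ are centered Gaussian quadratic forms of variance at most $2/d$. Hypercontractivity, and the independence of a Gaussian vector's norm and direction, give (A2). Let $\Pi$ be the projection onto the invariant vectors, which has rank $\Delta=N/m$. Then $\theta_1(W^\star)=\sqrt r\,\Pi(K^{-1/2}\sum_lw_l)$. The vector in parentheses is rotation invariant and its norm has bounded fourth moment. This gives (A3).

Now let $K=1$ and consider $OW^\star$. Properties (A2), (A3) and the bound on the operator norm carry over, since $N/m=d$ for the trivial group. Let $W^G$ have $r$ independent $\mathcal N(0,\Id_d/d)$ columns, and let $\Gamma^\star,\Gamma^G$ be the two Gram matrices. We may couple the weight matrices as $V(\Gamma^\star)^{1/2}$ and $V(\Gamma^G)^{1/2}$, with the same independent uniform orthonormal frame $V$. Their distance is at most $|\Gamma^\star-\Id|+|\Gamma^G-\Id|$, which is $O(\sqrt{r/d})$ in $L^2$.

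For $j\ge2$, we have $\|\sum_aA_1e_a\otimes\dots\otimes A_je_a\|\le\|A_1\|_F\prod_{i\ge2}\|A_i\|_\op$, because the vectors $A_1e_a\otimes e_a^{\otimes(j-1)}$ are orthogonal. Telescoping gives the Lipschitz bound in (a). The rest of (a) follows from (A1), as negligible events contribute nothing to moments of polynomial size. Part (b) follows from (A2) and $\|\theta_j(W^\star)\|^2=1+\frac1m\sum_{a\ne b}\ip{W_a^\star,W_b^\star}^j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clt}]
By Lemma~\ref{lem:geo}(b), truncating $\sigma$ at a large degree changes $f$ by a uniformly small amount in $L^2$. So we may assume that $\sigma$ is a polynomial. Hypercontractivity then bounds $\E f(x)^4$, which gives uniform integrability. Moreover,
\[
\nabla f=m^{-1/2}W^\star\sigma'(W^{\star\top}x),\qquad\nabla^2f=m^{-1/2}W^\star\operatorname{diag}\bigl(\sigma''(W^{\star\top}x)\bigr)W^{\star\top}.
\]
Apply (A1) to each copy. Off a negligible event, $\kappa_1=(\E_x\|\nabla g\|^4)^{1/4}\lesssim1$ and $\kappa_2=(\E_x\|\nabla^2g\|_\op^4)^{1/4}\lesssim m^{-1/2}$. By the second-order Poincar\'e inequality \citep[Theorem~2.2]{chatterjee}, the law of $g(x)$ is within total variation distance $2\sqrt5\,\kappa_1\kappa_2/\|g\|^2$ of $\mathcal N(0,\|g\|^2)$. This proves the claim when $\|g\|^2\ge m^{-1/4}$. Otherwise both terms in the claim are $1-o(1)$.
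\end{proof}

\section{Concentration of the information density}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Write \eqref{eq:iota} as $\ip{Z,X}-\log\tilde\E\exp(\ip{Z,\tilde X}-\frac12\|\tilde X-X\|^2)$. Given $X$, the first term is a centered Gaussian of variance $\lesssim N$. The second term has Lipschitz constant $\lesssim\sqrt N$ in $Z$ and in $X$. The signal $X$ has Lipschitz constant $\lesssim1$ in the underlying standard Gaussian vector. Gaussian concentration proves the first claim.

With samples, put $H=\sum_i(y_i-\tilde f^\circ(x_i))^2/(2\tau^2)$. The information density is
\[
\ip{Z,X}-\tfrac12\sum_i\xi_i^2-\log\tilde\E\exp\bigl(\ip{Z,\tilde X}-\tfrac12\|\tilde X-X\|^2-H\bigr).
\]
First condition on $W^\circ$. By Jensen's inequality, adding the $i$th sample changes this quantity by an amount between $-\xi_i^2/2$ and the average of $(y_i-\tilde f^\circ(x_i))^2/(2\tau^2)$ under the posterior without that sample. By hypercontractivity, the change has second moment $\lesssim1$. The Efron--Stein inequality in the samples and the Gaussian Poincar\'e inequality in $Z$ give conditional variance $\lesssim N$.

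It remains to bound the variance of the conditional mean. Regard this mean as a function of the true pair $(f^\circ,X)$, and differentiate along a segment between two possible pairs. Tilting a measure by $e^{-H}$ can only decrease the mean of $H$. So the posterior mean of $H$ is at most its mean under the measure without that factor. That measure is independent of the samples, so the expectation of this mean is $\lesssim N$. By the Cauchy--Schwarz inequality, the derivative in the direction $(\dot f,\dot X)$ is $\lesssim N\|\dot f\|+\sqrt N\|\dot X\|$. By Lemma~\ref{lem:geo}(a), the conditional mean thus has Lipschitz constant $\lesssim\sqrt N$ in the underlying Gaussian vector. Its variance is $\lesssim N$.
\end{proof}

\end{document}
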